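# A Parameterized Dichotomy for Diverse Answers to Unions of Conjunctive Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Diverse query answering asks for $k$ answers whose pairwise Hamming distances, combined by an aggregator such as sum or min, reach a threshold $d$. We classify this problem, parameterized by $k$ and the query size, for every computable monotone aggregator and every recursively enumerable class of unions of conjunctive queries. Self-joins and projections are allowed. We associate with each query and aggregator a finite set of *critical hypergraphs*, and show that diversification is equivalent to evaluating joins over these hypergraphs. Under the Exponential Time Hypothesis, a class is fixed-parameter tractable if and only if its critical hypergraphs have bounded submodular width. For relations of bounded arity, every such class is fixed-parameter tractable or W[1]-hard, according to their treewidth.

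Assuming FPT ≠ W[1], this boundary differs in two ways from the boundary for query evaluation. The tractable classes for sum and for min are incomparable. And for min, no computable width measure characterizes the tractable classes of unions, where head variables may be repeated. In contrast, a computable width does characterize tractability under all monotone aggregators at once.

## 1. Introduction

A query over a large database often has more answers than anyone can inspect. One remedy is to return a few answers that are far apart. Merkl, Pichler, and Skritek [MPS25] studied the complexity of this task for Conjunctive Queries (CQs) and their unions (UCQs). In their setting, two answers $\gamma,\gamma'$ are compared by their Hamming distance $\Delta(\gamma,\gamma')$. An aggregator $f$ turns the pairwise distances into a diversity measure
$$\delta(\gamma_1,\dots,\gamma_k)=f\big((\Delta(\gamma_i,\gamma_j))_{1\le i<j\le k}\big).$$
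We call $\delta$ a *monotone measure* if $f$ is computable, rational-valued, and non-decreasing in every argument. For a fixed measure $\delta$ and a class $\mathcal Q$ of queries, the problem is the following.

> **Diverse$_\delta$-$\mathcal Q$**
>
> Input: A database $I$, a query $Q\in\mathcal Q$, and integers $k\ge 1$ and $d$.
>
> Parameter: $|Q|+k$.
>
> Question: Does $Q(I)$ contain $k$ distinct tuples $\gamma_1,\dots,\gamma_k$ with $\delta(\gamma_1,\dots,\gamma_k)\ge d$?

It is shown in [MPS25] that, for acyclic CQs and polynomial-time aggregators, the problem takes polynomial time for each fixed $k$. For sum and min, it is W[1]-hard in $k$ alone, NP-hard for a fixed query when $k$ is unbounded, and NP-hard for unions of two acyclic CQs when $k=2$. We therefore put both $|Q|$ and $k$ into the parameter. Queries of bounded submodular width were left open in [MPS25]. Later work has considered other measures [AMPR24, AMPR25] and approximation [AEH+24].

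The question behind these results is *which* queries can be diversified efficiently. For deciding whether an answer exists, the corresponding question has been settled. Under standard assumptions, fixed-parameter tractability is governed by the treewidth of cores if the arity is bounded [DKV02, Gro07, Che14], and by their submodular width in general [Mar13, CGLP20]. Counting the answers to CQs of bounded arity has also been classified [CM15].

For diversity, we are not aware of any such classification. The closest results are the frameworks of Kumabe [Kum25] and Ashok et al. [ACN+26]. They give fixed-parameter algorithms whenever one can find a solution that avoids a small forbidden set. This condition does not depend on the measure, and our results show that it is not necessary.

The main obstacle is self-joins. With self-joins, one answer gives rise to further answers through endomorphisms of the query. These may be easy to find, and they may or may not make the original answer dispensable. The same effect is the obstacle in the work of Bulatov et al. [BDGM12] and of Carmeli and Segoufin [CS23] on enumeration.

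**Summary of results.**

- For every monotone measure $\delta$, UCQ $Q$, and integers $k,d$, we define a computable finite set of critical hypergraphs. Diversification is equivalent to join evaluation over these hypergraphs, by reductions that take linear time in the data (Theorem 3.3).
- This gives dichotomies for every monotone measure and every recursively enumerable class of UCQs (Theorem 3.9). The criterion is the treewidth of the critical hypergraphs for bounded arity, assuming FPT ≠ W[1]. It is their submodular width in general, assuming the Exponential Time Hypothesis (ETH). For self-join-free CQs, the criterion is the submodular width of the query itself (Corollary 3.10). Taking $f$ constant classifies the problem of finding any $k$ distinct answers.
- Under the same assumptions, the classes that are tractable for *all* monotone measures are characterized by a computable width (Theorem 4.1). Individual measures behave differently. One class of CQs is tractable for sum and W[1]-hard for min, and another is tractable for min and W[1]-hard for sum (Theorem 4.4).
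- Our criterion is computable for each fixed $k$, but in general it quantifies over all $k$. This cannot be avoided. Unless FPT = W[1], no computable width measure characterizes the tractable classes of UCQs for min (Theorem 5.1). This result uses unions and repeated head variables.

Several ingredients come from earlier work. Our algorithm collects answers until sunflowers make further answers redundant, as in [Kum25]; the kernelization in [MPS25] rests on a similar principle. Our hardness proof uses the tagging argument for cores [Gro07]. Tagging was combined with fixing some variables to constants in [CS23]. Nulls and blocks are borrowed from data exchange [FKP05]. The new ingredient is the notion of a minimal witness, which makes the algorithm and the lower bound meet for each individual measure.

**Structure.** Section 2 fixes notation and states the results we use. Section 3 proves the classification. Section 4 compares different measures, and Section 5 proves the non-computability result for min. Section 6 lists open questions.

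## 2. Preliminaries

*Basics.* A database $I$ is a finite set of facts, and $\|I\|$ is its size. A *rule* $q$ has the form $\bar x_q\leftarrow A_q$. The body $A_q$ is a finite set of relational atoms over variables. The head $\bar x_q$ is a tuple of $m\ge1$ variables of $A_q$, possibly with repetitions. A *match* of $q$ in $I$ is a map $h$ from variables to values with $h(A_q)\subseteq I$. It yields the answer $h(\bar x_q)$.

A UCQ $Q$ is a finite set of rules with the same head length $m$, and $Q(I)$ is the set of their answers. A CQ is a single rule. It is *full* if every variable occurs in the head, and *self-join-free* if no relation symbol occurs twice. A class has *bounded arity* if the arities of its relation symbols are bounded.

We identify a tuple $\gamma$ with the set $\{(i,\gamma[i]):1\le i\le m\}$, so that $\Delta(\gamma,\gamma')=m-|\gamma\cap\gamma'|$. A subset of a tuple is a *partial tuple*. For $k=1$, we let sum and min have value $0$.

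We use the standard RAM model, in which relations can be sorted in linear time, and we neglect the time for reading $d$. The letter $g$ denotes a computable function that may change between occurrences.

*Hypergraphs and widths.* For a hypergraph $H$ without isolated vertices, $\mathrm{Eval}(H)$ is the following problem. Given a relation $R_e$ over the attributes $e$ for each edge $e$, return a tuple of their natural join or report that the join is empty.

We write $\mathrm{tw}(H)$ for the treewidth of the primal graph and $\mathrm{smw}(H)$ for the submodular width [Mar13]. Both are computable (for the latter, see [ANS17]), and neither exceeds its maximum over the connected components. Acyclic means having a join tree.

*Complexity.* The hypothesis sHyperclique states that, for every $r\ge3$, an $r$-hyperclique in an $(r-1)$-uniform hypergraph cannot be detected in time linear in the number of edges. We use the following known results, where $N$ is the input size. The lower bounds hold already for deciding emptiness.

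**Theorem 2.1.**

1. [Yan81, ANS17] $\mathrm{Eval}(H)$ can be solved, uniformly in $H$, in time $g(H)\,N^{\mathrm{smw}(H)}(\log N)^{g(H)}$, and in time $g(H)\,N$ if $H$ is acyclic. Moreover, $\mathrm{smw}(H)\le\mathrm{tw}(H)+1$.
2. [Gro07] For a recursively enumerable class of hypergraphs with bounded edge size and unbounded treewidth, $\mathrm{Eval}$ parameterized by $H$ is W[1]-hard.
3. [Mar13] For a recursively enumerable class of unbounded submodular width, $\mathrm{Eval}$ parameterized by $H$ is not in FPT unless ETH fails.
4. [Bra13]; see [CS23, Theorem 2]. If $H$ is not acyclic, then $\mathrm{Eval}(H)$ cannot be solved in time $O(N)$ unless sHyperclique fails.

*Sunflowers.* A sunflower is a family of at least two sets in which any two members have the same intersection, called the kernel. By [ER60], every family of more than $m!\,s^m$ sets of size $m$ contains a sunflower with $s+1$ members.

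## 3. Diversity under an Arbitrary Monotone Measure

Throughout this section, $\delta$ is a monotone measure with aggregator $f$.

### 3.1. Minimal Witnesses

In a database, some values are scarce, so that several answers have to share them. Other values have many substitutes. We model the first kind by constants and the second by nulls.

A *table* is a database whose values are partitioned into *constants* and *nulls*. A *morphism* $T\to T'$ is a fact-preserving map that sends each constant to the same constant and each null to a null. We also write $T\to T'$ to say that a morphism exists.

Queries are evaluated on tables as on ordinary databases. For $\gamma\in Q(T)$, let $\mathrm{con}(\gamma)$ be the set of pairs $(i,\gamma[i])$ in which $\gamma[i]$ is a constant. Define
$$\Delta^*(\gamma,\gamma')=m-|\mathrm{con}(\gamma)\cap\mathrm{con}(\gamma')|.$$
Thus a null counts as different from every value, including itself.

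**Definition 3.1.** A table $T$ is a *$(k,d)$-witness* for $Q$ if there are $\gamma_1,\dots,\gamma_k\in Q(T)$, not necessarily distinct, such that
$$\Delta^*(\gamma_i,\gamma_j)\ge1\ \text{ for all } i<j\qquad\text{and}\qquad f\big((\Delta^*(\gamma_i,\gamma_j))_{i<j}\big)\ge d.$$
We say that these answers, or matches yielding them, *certify* $T$. A witness $T$ is *minimal* if

- every $(k,d)$-witness $T'$ with $T'\to T$ also satisfies $T\to T'$, and
- every morphism $T\to T$ is an automorphism.

Two nulls are *adjacent* if they occur in a common fact. A *block* is a connected component $C$ of the nulls under adjacency. Its hypergraph $H(C)$ has vertex set $C$. For each fact containing a null of $C$, the set of nulls of that fact is an edge. We write $\mathrm{tw}(T)$ for the largest treewidth of a block of $T$. Maxima over empty sets are $0$.

**Definition 3.2.** $\mathrm{Crit}_\delta(Q,k,d)$ is the set of hypergraphs, up to isomorphism, of the blocks of minimal $(k,d)$-witnesses for $Q$. Its union over all $k$ and $d$ is the set $\mathrm{Crit}_\delta(Q)$ of *critical hypergraphs*. Their largest treewidth and submodular width are $\mathrm{tw}_\delta(Q)$ and $\mathrm{smw}_\delta(Q)$.

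Our classification rests on the following equivalence.

**Theorem 3.3.** *Let $\delta$ be a monotone measure. For every UCQ $Q$, the set $\mathrm{Crit}_\delta(Q)$ is finite, and $\mathrm{Crit}_\delta(Q,k,d)$ is computable from $Q,k,d$. Moreover, with $g=g(|Q|+k)$:*

1. *An instance $(I,Q,k,d)$ can be decided, and a solution computed if one exists, in time $g\cdot\|I\|$ plus at most $g$ calls to $\mathrm{Eval}(H)$. Each call has $H\in\mathrm{Crit}_\delta(Q,k,d)$ and input size at most $g\cdot\|I\|$.*
2. *Given $Q,k,d$, a hypergraph $H\in\mathrm{Crit}_\delta(Q,k,d)$, and an instance of $\mathrm{Eval}(H)$ of size $N$, one can compute in time $g\cdot N$ a database $I$ such that $(I,Q,k,d)$ is a yes-instance if and only if the join is non-empty.*

We prove the theorem through a sequence of lemmas. Fix $Q,k,d$, and write "witness" for "$(k,d)$-witness".

Let $h_1,\dots,h_k$ be matches of rules $q_1,\dots,q_k$ that certify $T$. Their *unfolding* is the union of $k$ tables. The $i$-th is obtained from $A_{q_i}$ by replacing each variable $v$ with $h_i(v)$ if that is a constant, and with a fresh null $v_i$ otherwise.

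The unfolding maps to $T$ by $v_i\mapsto h_i(v)$. It has $k$ answers with the same constant parts as the certifying answers, so it is a witness. It has at most $k|Q|$ facts, and each of its blocks comes from a single body.

**Lemma 3.4.**

1. *If $T$ is a witness and $T\to T'$, then $T'$ is a witness.*
2. *For every witness $T$ there is a minimal witness $T_0\to T$.*
3. *Let $T$ be a minimal witness, $T'$ a witness, and $\varphi:T'\to T$. Then there is $\psi:T\to T'$ with $\varphi\psi=\mathrm{id}$. In particular, $T$ is isomorphic to a subtable of $T'$, and $\mathrm{tw}(T)\le\mathrm{tw}(T')$.*
4. *A minimal witness has at most $k|Q|$ facts, and each of its blocks has at most $|Q|$ nulls. The minimal witnesses can be listed effectively, up to renaming of constants and nulls.*

*Proof.* (1) A morphism sends each answer to an answer with the same constant part.

(2) Call a table *small* if it is over the schema of $Q$ and has at most $k|Q|$ facts. Consider the small witnesses that map to $T$. An unfolding is one of them. They use only constants of $T$, so there are finitely many up to renaming of nulls. Choose one, $F$, that is minimal among them in the preorder $\to$.

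Let $T_0$ be a subtable of $F$ with $F\to T_0$ and with as few facts as possible. It is a witness by (1). Every morphism $T_0\to T_0$ is surjective on facts, and hence an automorphism. Now let $T'\to T_0$ be a witness with unfolding $F'$. Then $F'\to F$, so $F\to F'$ by the choice of $F$. This gives $T_0\to F\to F'\to T'$.

(3) By minimality there is $\psi_0:T\to T'$, and $\alpha=\varphi\psi_0$ is an automorphism. Take $\psi=\psi_0\alpha^{-1}$.

(4) For the size bounds, apply (3) to an unfolding. For the listing, enumerate the small tables and test Definition 3.1. It suffices to test against small $T'$, because every witness receives a morphism from a small witness. ∎

Let $T^{[k]}$ be the union of $k$ copies of $T$ that share their constants and have pairwise disjoint nulls. Clearly $T^{[k]}\to T$.

**Lemma 3.5.** *If a table $T$, read as a database, is a yes-instance for $Q,k,d$, then any solution certifies that $T$ is a witness. Moreover, $T$ is a witness if and only if $T^{[k]}$ is a yes-instance.*

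*Proof.* The first claim holds because $\Delta\le\Delta^*$ and $f$ is monotone. Together with Lemma 3.4(1), it gives the "if" direction. Conversely, let $\gamma_1,\dots,\gamma_k$ certify $T$, and take $\gamma_i$ in the $i$-th copy. The resulting answers have Hamming distances exactly $\Delta^*(\gamma_i,\gamma_j)$. ∎

### 3.2. The Algorithm

The input does not say which values are scarce. The algorithm treats the values in the answers found so far as constants and all other values as nulls. If this view is too optimistic, it learns a new answer.

For a set $K$ of values, let $I_K$ be the table obtained from $I$ by declaring exactly the values in $K$ to be constants. Put $s=mk+1$. A set $\Gamma$ of answers *covers* an answer $\gamma$ if $\gamma\in\Gamma$, or if $\Gamma$ contains a sunflower with $s$ members whose kernel is a subset of $\gamma$.

**Algorithm 3.6.** List the minimal witnesses, set $\Gamma=\emptyset$, and repeat the following steps.

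- **Search:** Let $K$ be the set of values occurring in $\Gamma$. Look for a minimal witness $T$ with constants in $K$ and a morphism $T\to I_K$. If there is none, return "no". Otherwise, let $\gamma_1,\dots,\gamma_k\in Q(I)$ be the images of answers that certify $T$.
- **Test:** If $\Gamma$ covers every $\gamma_i$, return "yes".
- **Update:** Otherwise, add one uncovered $\gamma_i$ to $\Gamma$.

**Lemma 3.7.** *The algorithm terminates with $|\Gamma|\le m!\,s^m$, and its output is correct. If it returns "yes", then $\Gamma$ contains a solution.*

*Proof.* The set $\Gamma$ never contains a sunflower with $s+1$ members, since the member added last would have been covered by the others. This bounds $|\Gamma|$, and every round except the last adds an answer.

If $I$ is a yes-instance, then $I_K$ is a witness for every $K$ by Lemma 3.5. By Lemma 3.4(2), the search succeeds. Hence "no" is correct.

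Suppose the algorithm returns "yes". If $\gamma_i\in\Gamma$, let $p_i=\gamma_i$. Otherwise, let $p_i$ be the kernel of a sunflower that covers $\gamma_i$. All values of $p_i$ lie in $K$, so $p_i\subseteq\mathrm{con}(\gamma_i)$ in $I_K$.

We choose $\beta_1,\dots,\beta_k\in\Gamma$ in this order, with $p_i\subseteq\beta_i$ and
$$(\beta_i\setminus p_i)\cap(\beta_1\cup\dots\cup\beta_{i-1}\cup p_{i+1}\cup\dots\cup p_k)=\emptyset .$$
If $\gamma_i\in\Gamma$, take $\beta_i=\gamma_i$. Otherwise, the $s$ members of the sunflower are pairwise disjoint outside $p_i$, and at most $m(k-1)<s$ pairs must be avoided. So one of the members qualifies.

For $i<j$ we obtain
$$\beta_i\cap\beta_j\subseteq\beta_i\cap p_j\subseteq p_i\cap p_j\subseteq\mathrm{con}(\gamma_i)\cap\mathrm{con}(\gamma_j).$$
Thus $\Delta(\beta_i,\beta_j)\ge\Delta^*(\gamma_i,\gamma_j)\ge1$. By monotonicity, $\beta_1,\dots,\beta_k$ is a solution. ∎

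**Lemma 3.8.** *The search step can be carried out within the bounds of Theorem 3.3(1).*

*Proof.* The size of $K$ is bounded in terms of $m$ and $k$. We can therefore try every listed minimal witness $T$ and every injective renaming of its constants into $K$. Facts without nulls are looked up in $I$. The nulls of any other fact lie in a single block, so the blocks can be mapped independently.

Let $C$ be a block and $e$ an edge of $H(C)$. Let $R_e$ consist of the maps from $e$ to values outside $K$ that send every fact of $T$ with null set $e$ into $I$. This relation is computed by selections, projections, and intersections, in linear time in the data. The admissible maps of $C$ are exactly the tuples in the join of the $R_e$. One call to $\mathrm{Eval}(H(C))$ finds such a map if there is one. ∎

### 3.3. Hardness

*Proof of Theorem 3.3.* Finiteness and computability follow from Lemma 3.4(4). Part (1) follows from Lemmas 3.7 and 3.8.

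For part (2), find a minimal witness $T$ with a block $C$ such that $H=H(C)$. Let $(R_e)_e$ be the given relations. We build a table $J$ as follows.

- Facts of $T$ without a null of $C$ are copied.
- For each fact of $T$ with non-empty null set $e\subseteq C$, and each $t\in R_e$, we add the fact obtained by replacing every $v\in e$ with a null $(v,t(v))$.

Sending $(v,a)$ to $v$ and fixing all other values gives a morphism $\pi:J\to T$. It sends each fact of $J$ to the fact that generated it.

If $t$ is a tuple of the join, then $v\mapsto(v,t(v))$, extended by the identity, is a morphism $T\to J$. So $J$ is a witness.

Conversely, suppose that $J$ is a witness. Lemma 3.4(3) gives $\psi:T\to J$ with $\pi\psi=\mathrm{id}$. Hence $\psi(v)$ has the form $(v,a_v)$ for each $v\in C$. Take an edge $e$ and a fact $F$ of $T$ with null set $e$. The fact $\psi(F)$ projects to $F$, so it was generated from $F$ and a tuple of $R_e$. That tuple is $(a_v)_{v\in e}$. Therefore $(a_v)_{v\in C}$ is in the join.

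By Lemma 3.5, the database $I=J^{[k]}$ is as required. ∎

### 3.4. The Dichotomies

**Theorem 3.9.** *Let $\delta$ be a monotone measure and $\mathcal Q$ a recursively enumerable class of UCQs.*

1. *If $\mathrm{smw}_\delta$ is bounded on $\mathcal Q$, then Diverse$_\delta$-$\mathcal Q$ is in FPT. Otherwise it is not in FPT, unless ETH fails.*
2. *Suppose $\mathcal Q$ has bounded arity. If $\mathrm{tw}_\delta$ is bounded on $\mathcal Q$, then Diverse$_\delta$-$\mathcal Q$ is in FPT. Otherwise it is W[1]-hard.*
3. *Let $Q$ be a fixed UCQ. If all hypergraphs in $\mathrm{Crit}_\delta(Q)$ are acyclic, the problem can be solved in time $g(k)\cdot\|I\|$. Otherwise there are fixed $k,d$ for which it cannot be solved in linear time, unless sHyperclique fails.*

*Proof.* The upper bounds follow from Theorem 3.3(1) and Theorem 2.1(1). Here we use that $(\log N)^c\le g(c)\cdot N$. The lower bound in (3) follows from Theorem 3.3(2) and Theorem 2.1(4).

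Suppose the width in (1) or (2) is unbounded. Enumerate the tuples $(Q,k,d,H)$ with $Q\in\mathcal Q$ and $H\in\mathrm{Crit}_\delta(Q,k,d)$. Let $(Q_i,k_i,d_i,H_i)$ be the first tuple whose hypergraph has width at least $i$.

Since $H=H_i$ implies that $i$ is at most the width of $H$, the class $\{H_i:i\ge1\}$ is decidable, and an index $i$ can be computed from $H$. The class has unbounded width. In case (2), it also has bounded edge size. Theorem 3.3(2) gives an FPT-reduction from deciding emptiness of joins over this class to Diverse$_\delta$-$\mathcal Q$. Now apply Theorem 2.1(3) or 2.1(2). ∎

The same proof applies when $k$ is fixed, with $\bigcup_d\mathrm{Crit}_\delta(Q,k,d)$ in place of $\mathrm{Crit}_\delta(Q)$. This set is computable from $Q$, because $f$ takes only finitely many values on $\{0,\dots,m\}^{\binom k2}$.

We can now answer the question of [MPS25] on submodular width, for the parameter $|Q|+k$. For sum and min, the upper bound below can also be obtained by combining [Kum25] or [ACN+26] with Theorem 2.1(1).

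**Corollary 3.10.** *Let $\delta$ be a monotone measure. If all rule bodies of $Q$ have submodular width at most $w$, the problem can be solved in time $g\cdot\|I\|^w(\log\|I\|)^g$, where $g=g(|Q|+k)$. Under ETH, a recursively enumerable class of self-join-free CQs is in FPT if and only if it has bounded submodular width.*

*Proof.* Lemma 3.7 only requires the search step to return answers certifying $I_K$ whenever $I_K$ is a witness. Take a rule $q$ and a partial tuple $p$ with values in $K$. The condition $\mathrm{con}(h(\bar x_q))=p$ restricts each head variable separately. So one call to $\mathrm{Eval}$ for the hypergraph of $A_q$, on filtered relations, finds such a match if there is one. We do this for all $q$ and $p$, and then try all $k$-tuples of the answers found.

For the lower bound, let $Q$ be a self-join-free CQ. Let $T$ be its body with all variables read as nulls. Choose $k=1$ and $d$ small enough that $T$ is a witness. Any witness $T'\to T$ has no constants, so a match in $T'$ is a morphism $T\to T'$. The only morphism $T\to T$ is the identity. Thus $T$ is minimal, and every connected component of the hypergraph of $Q$ is critical. Apply Theorem 3.9(1). ∎

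## 4. Diversity under Different Measures

### 4.1. All Monotone Measures at Once

Let $p$ be a partial tuple of constants. A table $T$ is a *$p$-witness* if some $\gamma\in Q(T)$ has $\mathrm{con}(\gamma)\subseteq p$. Minimality is defined as in Definition 3.1. This condition also depends only on the constant parts of answers, so Lemma 3.4 holds for $p$-witnesses, with $k=1$ and the same proof.

Let $\mathrm{Crit}_*(Q)$ consist of the hypergraphs of blocks of minimal $p$-witnesses, over all $p$. This set is computable: the tables have at most $|Q|$ facts, and only the pairs of $p$ whose constants occur in the table matter. Hence the corresponding widths $\mathrm{tw}_*(Q)$ and $\mathrm{smw}_*(Q)$ are computable.

**Theorem 4.1.** *For every monotone measure $\delta$ and UCQ $Q$, we have $\mathrm{Crit}_\delta(Q)\subseteq\mathrm{Crit}_*(Q)$. There is a single polynomial-time monotone measure for which equality holds for all $Q$.*

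*Consequently, under ETH, a recursively enumerable class is in FPT for all monotone measures if and only if $\mathrm{smw}_*$ is bounded on it. For bounded arity, the same holds with $\mathrm{tw}_*$, assuming FPT ≠ W[1].*

*Proof. Inclusion.* Let $T$ be a minimal $(k,d)$-witness certified by $\gamma_1,\dots,\gamma_k$. Choose minimal $\mathrm{con}(\gamma_i)$-witnesses $T_i\to T$ with pairwise disjoint nulls. By monotonicity, their union $U$ is a $(k,d)$-witness, and there is a morphism $\varphi:U\to T$. Let $\psi:T\to U$ satisfy $\varphi\psi=\mathrm{id}$.

Let $C$ be a block of $T$. By connectedness, $\psi(C)$ lies in a block $C'$ of some $T_i$, and $\varphi(C')\subseteq C$. The map that equals $\psi\varphi$ on $C'$ and the identity elsewhere is a morphism $T_i\to T_i$, and hence an automorphism. So $\varphi$ is injective on $C'$. It follows that $\varphi$ and $\psi$ are mutually inverse between $C'$ and $C$. Both preserve facts, so $H(C)\cong H(C')$.

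*Equality.* Fix a polynomial-time decodable encoding of pairs $(\ell,M)$, where $M\in\mathbb N^{\binom\ell2}$, by integers $k\ge\ell$. Let $f((d_{ij})_{i<j\le k})=1$ if $k$ encodes a pair $(\ell,M)$ with $d_{ij}\ge M_{ij}$ for all $i<j\le\ell$. Otherwise let the value be $0$. This aggregator is monotone.

Let $T$ be a minimal $p$-witness. We find $k,d$ such that $T$ is a $(k,d)$-witness and every $(k,d)$-witness $T'\to T$ is a $p$-witness. Then $T$ is a minimal $(k,d)$-witness, as required. Let $P=\{\mathrm{con}(\gamma):\gamma\in Q(T)\}$, and fix $p_0\in P$ with $p_0\subseteq p$.

If all members of $P$ have size $m$, take $k=|P|$ and $d=0$. The answers certifying $T'$ have $k$ different constant parts in $P$, so $p_0$ is among them.

Otherwise, form a list $\beta_1,\dots,\beta_\ell$ of answers of $T$. Each member of $P$ of size $m$ occurs once as a constant part, and every other member occurs $|P|+1$ times. Put $M_{ij}=\Delta^*(\beta_i,\beta_j)$, which is at least $1$. Let $k$ encode $(\ell,M)$, and let $d=1$. Padding the list with copies of an answer that contains a null shows that $T$ is a $(k,d)$-witness.

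Let $\beta'_1,\dots,\beta'_k$ certify some $T'\to T$. We define $\sigma:P\to P$ as follows. If $|r|=m$, let $\sigma(r)=\mathrm{con}(\beta'_i)$ for the index $i$ of $r$ in the list. Otherwise, let $\sigma(r)$ be a value that $\mathrm{con}(\beta'_i)$ takes at two of the $|P|+1$ indices of $r$. Then
$$|\sigma(r)\cap\sigma(r')|\le|r\cap r'|\qquad\text{for all } r,r'\in P,\text{ including } r=r'.$$
This property is preserved under composition, so it holds for an idempotent power $\tau$ of $\sigma$. For $r=\tau(p_0)$ we get
$$|r|=|\tau(p_0)\cap\tau(r)|\le|p_0\cap r|.$$
Thus $r\subseteq p_0\subseteq p$. Since $r$ is in the image of $\sigma$, it is the constant part of an answer of $T'$. So $T'$ is a $p$-witness.

The consequences follow from Theorem 3.9. ∎

For full CQs, $\mathrm{tw}_*$ can be described without tables. Let $Z$ be a set of variables of the body $A$. An endomorphism $e$ of $A$, which need not fix the head, is *$Z$-safe* if $e(v)\in Z$ implies $e(v)=v$. Let $e(A)-Z$ be the primal graph of the image $e(A)$ with $Z$ deleted.

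**Proposition 4.2.** *For a full CQ $Q$ with body $A$,*
$$\mathrm{tw}_*(Q)=\max_Z\ \min_{e\ Z\text{-safe}}\ \mathrm{tw}(e(A)-Z).$$

*Proof.* ($\le$) Let $h$ certify a minimal $p$-witness $T$, and let $Z$ be the set of variables that $h$ sends to constants. Let $e$ be $Z$-safe. Form $T'$ from $e(A)$ by replacing each $z\in Z$ with $h(z)$ and reading the other variables as nulls. Then $T'\to T$. By safety, the match induced by $e$ shows that $T'$ is a $p$-witness. Lemma 3.4(3) gives $\mathrm{tw}(T)\le\mathrm{tw}(e(A)-Z)$.

($\ge$) Given $Z$, read $A$ as a table with constants $Z$, and let $p$ be the constant part of the head. Take a minimal $p$-witness $T$ with a morphism $\varphi:T\to A$, certified by a match $h$. Since $Q$ is full, $h(v)$ is a constant only if $v\in Z$ and $h(v)=v$. Hence $\varphi h$ is $Z$-safe.

Safe endomorphisms are closed under composition, so an idempotent power $e$ of $\varphi h$ is $Z$-safe. As $e$ is the identity on $e(A)$, the map $h$ is injective there. It therefore embeds $e(A)-Z$ into the adjacency graph of the nulls of $T$. ∎

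**Example 4.3.** Let $G$ be a bipartite graph without isolated vertices, for instance a grid. Consider the full CQ with atoms $E(u,v)$ and $E(v,u)$ for each edge $uv$. If $G-Z$ has an edge, then folding $G$ onto that edge is $Z$-safe. Otherwise the identity leaves an edgeless graph. Hence $\mathrm{tw}_*\le1$, and all critical hypergraphs are acyclic. For every monotone measure, this query can be diversified in time $g(|Q|+k)\cdot\|I\|$, whatever the treewidth of $G$. ◇

### 4.2. Sum versus Min

**Theorem 4.4.** *There are classes $\mathcal S$ and $\mathcal M$ of CQs over a fixed schema such that:*

1. *Diverse$_{\mathrm{sum}}$-$\mathcal S$ is in FPT, and Diverse$_{\min}$-$\mathcal S$ is W[1]-hard already for $k=3$.*
2. *Diverse$_{\min}$-$\mathcal M$ is in FPT, and Diverse$_{\mathrm{sum}}$-$\mathcal M$ is W[1]-hard already for $k=4$.*

*Proof.* For $n\ge2$, with $i,j$ ranging over $\{1,\dots,n\}$, define
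$$\begin{aligned}
S_n(x,x',y)\leftarrow{}& U(x)\wedge U(x')\wedge U(y)\wedge\textstyle\bigwedge_iU(u_i)\\
&\wedge E(x,x,x,x)\wedge E(x',x',x',x')\wedge\textstyle\bigwedge_{i\ne j}E(x,x',u_i,u_j),\\[4pt]
M_n(x,x')\leftarrow{}&E(x,x,x,x)\wedge E(z,z,z,z)\wedge\textstyle\bigwedge_iE(z,u_i,z,z)\wedge\bigwedge_{i\ne j}E(x,x',u_i,u_j).
\end{aligned}$$
Let $\mathcal S=\{S_n\}$ and $\mathcal M=\{M_n\}$. By Theorem 3.9(2) and its version for fixed $k$, it suffices to bound the widths. For each upper bound we take a minimal witness $T$, exhibit a witness of small treewidth that maps to it, and apply Lemma 3.4(3).

*We have $\mathrm{tw}_{\mathrm{sum}}(S_n)=0$.* Let $\gamma_1,\dots,\gamma_k$ certify $T$. If no null satisfies $U$, the unfolding has no nulls. Otherwise, fix a null $\nu$ with $U(\nu)$.

For $t\in\{1,2\}$, let $a_t$ be the number of pairs $i<j$ that share a constant at position $t$. Choose $t$ with the smaller $a_t$, and replace each $\gamma_i$ with the answer $(\gamma_i[t],\gamma_i[t],\nu)$. The total number of agreements on constants is now $2a_t\le a_1+a_2$, so the sum does not decrease. The null $\nu$ ensures $\Delta^*\ge1$. The new answers need only facts that contain a single value, and these facts form a witness of treewidth $0$.

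*We have $\mathrm{tw}_{\min}(S_n)\ge n-1$.* Read the body as a table $T$ in which $x,x'$ are constants $a,b$ and all other variables are nulls. The answers $(a,a,y)$, $(b,b,y)$, and $(a,b,y)$ certify that $T$ is a $(3,2)$-witness.

Every answer begins with $(a,a)$, $(b,b)$, or $(a,b)$. Two answers with the same beginning have $\Delta^*\le1$. So every $(3,2)$-witness $T'\to T$ has an answer beginning with $(a,b)$. Its match provides facts $E(a,b,w_i,w_j)$ for all $i\ne j$. In $T$, every fact beginning with $(a,b)$ ends in two distinct nulls. Hence $w_1,\dots,w_n$ are distinct and pairwise adjacent nulls. By Lemma 3.4(2), we may take $T'$ minimal.

*We have $\mathrm{tw}_{\min}(M_n)\le1$.* If $d\ge2$, no two certifying answers share a constant at position 1. Replace each $\gamma_i$ with $(\gamma_i[1],\gamma_i[1])$. These answers need only facts that contain a single value.

Now let $d\le1$. Suppose a certifying match $h$ sends some $u_i$ to a null $\nu$, and put $c=h(z)$. The two facts $E(c,c,c,c)$ and $E(c,\nu,c,c)$ yield the answer $(c,\nu)$. Taking it $k$ times shows that these two facts form a witness. If there is no such match, the nulls of the unfolding come only from $x,x',z$. Among these variables only $x$ and $x'$ are adjacent.

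*We have $\mathrm{tw}_{\mathrm{sum}}(M_n)\ge n-1$.* Read the body as a table $T$ in which $x,x',z$ are constants $a,b,c$ and the $u_i$ are nulls. Its answers are $(a,a)$, $(a,b)$, $(c,c)$, and the $(c,u_i)$. The list $(a,a),(a,b),(c,u_1),(c,u_1)$ certifies that $T$ is a $(4,10)$-witness.

A certifying list contains $(a,a)$ at most once. If it avoided $(a,b)$, three of its answers would begin with $c$, and the sum would be at most $12-3=9$. So every $(4,10)$-witness $T'\to T$ has the answer $(a,b)$. As before, it contains $n$ pairwise adjacent nulls. ∎

## 5. Diversity under the Min Measure

The treewidth and the submodular width of a core are computable, and so are the widths of Section 4.1. One might expect that $\mathrm{tw}_{\min}$ can also be replaced with a computable parameter. We show that it cannot.

**Theorem 5.1.** *The function $\mathrm{tw}_{\min}$ on UCQs is not computable. Moreover, unless FPT = W[1], there is no computable function $W$ from UCQs to $\mathbb N$ such that, for every recursively enumerable class $\mathcal Q$, Diverse$_{\min}$-$\mathcal Q$ is in FPT if and only if $W$ is bounded on $\mathcal Q$. Both statements hold already for UCQs over unary and binary relations with heads of length four, in which variables may be repeated.*

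A *domino system* $D$ is a finite set of tiles with horizontal and vertical compatibility relations. It is *periodic* if it tiles some torus $\mathbb Z_\ell\times\mathbb Z_\ell$, and *unsolvable* if it does not tile the plane. By compactness, the unsolvable systems are recursively enumerable. By the theorem of Gurevich and Koryakov [GK72] (see [BGG97, Section 3.1]), no decidable set contains all periodic systems and no unsolvable one.

Our queries have head $(x,x',y,y)$. Two answers are at distance at least $3$ exactly if they differ both in $y$ and in the *prefix* $(x,x')$. A solution for $d=3$ is thus a matching between prefixes and values. A clique in the database will make extra prefixes available. They help only if the ordinary prefixes are fewer than the values, and this shortage will force a periodic tiling.

The schema has binary relations Right, Up, and Edge. It has unary relations Red, Blue, Hub, Node, and $\mathrm{Tile}_t$ for each tile $t$. We use the following positive existential formulas.

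- $\mathrm{Cell}(x)$ says that $x$ occurs in a Right-fact or an Up-fact.
- $\mathrm{Good}(x)$ is $\big(\bigvee_t\mathrm{Tile}_t(x)\big)\wedge\exists r,u,w\,\big(\mathrm{Right}(x,r)\wedge\mathrm{Up}(x,u)\wedge\mathrm{Up}(r,w)\wedge\mathrm{Right}(u,w)\big)$.
- $\mathrm{Twin}(x,x')$ says that $x$ and $x'$ have a common Right-predecessor or a common Up-predecessor.
- $\mathrm{Pair}(x,x')$ is $(\mathrm{Cell}(x)\wedge x=x')\vee\mathrm{Twin}(x,x')\vee(\mathrm{Red}(x)\wedge\mathrm{Blue}(x'))$.
- $\mathrm{Val}(y)$ is $\mathrm{Good}(y)\vee\mathrm{Red}(y)\vee\mathrm{Blue}(y)$.
- $\mathrm{Ext}(x,x',y)$ says that $\mathrm{Cell}(x)\wedge\mathrm{Cell}(x')\wedge\mathrm{Val}(y)$ holds and that Red, Blue, and Hub are non-empty.
- $\mathrm{Bad}$ says that two of the sets Cell, Red, Blue, Hub, Node intersect, or that the endpoints of a Right-fact or an Up-fact carry tiles that are incompatible in that direction.
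- $\mathrm{Clique}_n$ is $\exists u_1,\dots,u_n\,\big(\bigwedge_i\mathrm{Node}(u_i)\wedge\bigwedge_{i\ne j}\mathrm{Edge}(u_i,u_j)\big)$.

For $n\ge2$, the query $Q_{D,n}(x,x',y,y)$ is the union of
$$\begin{array}{llll}
\text{(R1)}&\mathrm{Pair}(x,x')\wedge\mathrm{Val}(y),&\qquad\text{(R2)}&\mathrm{Hub}(x)\wedge x=x'\wedge\mathrm{Node}(y),\\[2pt]
\text{(R3)}&\mathrm{Ext}(x,x',y)\wedge\mathrm{Bad},&\qquad\text{(R4)}&\mathrm{Ext}(x,x',y)\wedge\mathrm{Clique}_n .
\end{array}$$
Distributing the disjunctions and identifying equated variables gives a UCQ. In each body, every connected component other than the clique is a vertex, a path, or a 4-cycle, and so has treewidth at most $2$.

**Lemma 5.2.** *If $D$ is periodic, then $\mathrm{tw}_{\min}(Q_{D,n})\ge n-1$.*

*Proof.* By repeating the period if necessary, take a tiled torus with $c\ge2$ cells. Let $T$ describe it, with the cells as constants and one tile per cell. Add three new constants, one each in Red, Blue, and Hub. Add $n$ nulls in Node that form a loop-free Edge-clique. Then Bad is false, $|\mathrm{Pair}|=c+1$, and $|\mathrm{Val}|=c+2$.

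Rules (R1) and (R4) combine each of $c^2+1\ge c+2$ prefixes with each value in Val. Match the $c+2$ values to distinct prefixes, and add one answer of (R2). This shows that $T$ is a $(c+3,3)$-witness.

Let $T'\to T$ be a minimal $(c+3,3)$-witness. All prefixes of answers of $T$ consist of constants, so the same holds in $T'$. The certifying answers therefore have $c+3$ different prefixes. Rules (R1) and (R2) supply at most $c+2$ prefixes, and (R3) has no match. So $T'$ satisfies $\mathrm{Clique}_n$. This match maps onto the loop-free clique of nulls in $T$, and hence consists of $n$ distinct, pairwise adjacent nulls. ∎

**Lemma 5.3.** *If $D$ is not periodic, then $\mathrm{tw}_{\min}(Q_{D,n})\le2$.*

*Proof.* Let $T$ be a minimal $(k,d)$-witness. Call a match *light* unless it is a match of (R4) that sends some $u_i$ to a null. An unfolding of light matches has treewidth at most $2$. By Lemma 3.4(3), it suffices to find a witness that maps to $T$ and is certified by light matches.

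If $T$ satisfies Bad, then every answer of (R4) is also an answer of (R3). If (R4) has no match, or if Node contains no null, then all matches are light. We may thus assume that Bad is false, that Cell, Red, Blue, and Hub are non-empty, and that Node contains a null $\nu$.

If $d\le2$, choose $o\in\mathrm{Hub}$. Then $k$ copies of the (R2)-answer $(o,o,\nu,\nu)$ certify $T$.

It remains to consider $d\in\{3,4\}$. The database $I=T^{[k]}$ is a yes-instance, and $I\to T$. Hence Bad is false in $I$. From now on, all predicates are evaluated in $I$. We construct a solution that uses only (R1) and (R2), which suffices by Lemma 3.5.

Take any solution. Answers of (R2) use only values in Hub and Node. All other answers use only values in Cell, Red, and Blue. So the two kinds are at distance $4$, and we keep the answers of (R2). Let $S$ be the set of remaining answers in the solution. Their prefixes lie in $\mathrm{Cell}^2\cup(\mathrm{Red}\times\mathrm{Blue})$. Their $y$-values are distinct members of Val.

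*Case $d=4$.* Replace each $(x,x',y,y)\in S$ that has $x\in\mathrm{Cell}$ with $(x,x,y,y)$. All answers in the resulting set are answers of (R1). Only second components have changed. They remain pairwise distinct, because the first components are distinct and Cell is disjoint from Blue.

*Case $d=3$.* If $|\mathrm{Pair}|\ge|\mathrm{Val}|$, assign distinct prefixes from Pair to the members of $S$. This gives answers of (R1) at pairwise distance at least $3$.

We show that $|\mathrm{Pair}|<|\mathrm{Val}|$ is impossible. Let $e$ be the number of Twin-pairs $(x,x')$ with $x\ne x'$. Then
$$|\mathrm{Pair}|-|\mathrm{Val}|=\big(|\mathrm{Cell}|-|\mathrm{Good}|\big)+e+(|\mathrm{Red}|-1)(|\mathrm{Blue}|-1)-1 .$$
The first three summands are non-negative. So a negative total forces $\mathrm{Good}=\mathrm{Cell}$ and $e=0$.

In that case, Right and Up are total functions $\rho$ and $\upsilon$ on the finite non-empty set Cell. They commute, because every cell is good. Choose for each cell $z$ a tile $t(z)$ that it carries. Take $\ell\ge1$ such that $\rho^\ell$ and $\upsilon^\ell$ are idempotent, and let $z_0=\rho^\ell\upsilon^\ell(z)$ for some cell $z$. Both $\rho^\ell$ and $\upsilon^\ell$ fix $z_0$. Since Bad is false,
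$$(i,j)\mapsto t\big(\rho^i\upsilon^j(z_0)\big)$$
is a tiling of $\mathbb Z_\ell\times\mathbb Z_\ell$. This contradicts the assumption on $D$. ∎

*Proof of Theorem 5.1.* By Lemmas 5.2 and 5.3, $D$ is periodic if and only if $\mathrm{tw}_{\min}(Q_{D,4})\ge3$. So $\mathrm{tw}_{\min}$ is not computable.

Now assume FPT ≠ W[1], and suppose that $W$ exists. The class
$$\{Q_{D,n}: D\text{ unsolvable},\ n\ge2\}$$
is recursively enumerable. It is in FPT by Lemma 5.3 and Theorem 3.9. Hence $W$ is at most some constant $c$ on this class.

The class $\{Q_{D,n}:W(Q_{D,n})\le c\}$ is also recursively enumerable, and it is in FPT by the assumption on $W$. By Theorem 3.9(2), $\mathrm{tw}_{\min}$ is at most some constant $b$ on it.

Put $n=b+2$. If $D$ is periodic, then $\mathrm{tw}_{\min}(Q_{D,n})>b$ by Lemma 5.2, and so $W(Q_{D,n})>c$. If $D$ is unsolvable, then $W(Q_{D,n})\le c$. The decidable set $\{D:W(Q_{D,n})>c\}$ thus separates the periodic systems from the unsolvable ones, contradicting [GK72]. ∎

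## 6. Conclusion and Future Work

For the parameter $|Q|+k$ and under standard assumptions, we have determined which recursively enumerable classes of UCQs can be diversified efficiently under each monotone measure. Minimal witnesses play the role that cores play in query evaluation. Unlike cores, they depend on the measure, and for min their width is not computable.

Several questions remain. Theorem 5.1 uses unions and repeated head variables, and we do not know whether $\mathrm{tw}_{\min}$ is computable for single CQs. We also do not know whether $\mathrm{tw}_{\mathrm{sum}}$ is computable. We have made no attempt to optimize the dependence on $|Q|+k$. Finally, our results do not classify the classes that can be solved in polynomial combined complexity for fixed $k$. Unless P = NP, that boundary is different, since [MPS25] proves NP-hardness for unions of acyclic CQs, which are fixed-parameter tractable by Corollary 3.10.

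## References

[ACN+26] P. Ashok, S. Chatterjee, S. Nandi, S. Saurabh, P. Tiwari. From one solution to many: An oracle-based FPT framework for diverse solutions under generalized diversity measures. arXiv:2608.13033, 2026.

[AEH+24] P. K. Agarwal, A. Esmailpour, X. Hu, S. Sintos, J. Yang. Computing a well-representative summary of conjunctive query results. *Proc. ACM Manag. Data* 2(5), 2024.

[AMPR24] M. Arenas, T. C. Merkl, R. Pichler, C. Riveros. Towards tractability of the diversity of query answers: Ultrametrics to the rescue. arXiv:2408.01657, 2024.

[AMPR25] M. Arenas, T. C. Merkl, R. Pichler, C. Riveros. Query answering under volume-based diversity functions. arXiv:2509.11929, 2025.

[ANS17] M. Abo Khamis, H. Q. Ngo, D. Suciu. What do Shannon-type inequalities, submodular width, and disjunctive Datalog have to do with one another? *PODS*, 2017.

[BDGM12] A. A. Bulatov, V. Dalmau, M. Grohe, D. Marx. Enumerating homomorphisms. *J. Comput. Syst. Sci.* 78(2), 2012.

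[BGG97] E. Börger, E. Grädel, Y. Gurevich. *The Classical Decision Problem*. Springer, 1997.

[Bra13] J. Brault-Baron. *De la pertinence de l'énumération: complexité en logiques propositionnelle et du premier ordre*. PhD thesis, Université de Caen, 2013.

[CGLP20] H. Chen, G. Gottlob, M. Lanzinger, R. Pichler. Semantic width and the fixed-parameter tractability of constraint satisfaction problems. *IJCAI*, 2020.

[Che14] H. Chen. On the complexity of existential positive queries. *ACM Trans. Comput. Log.* 15(1), 2014.

[CM15] H. Chen, S. Mengel. A trichotomy in the complexity of counting answers to conjunctive queries. *ICDT*, 2015.

[CS23] N. Carmeli, L. Segoufin. Conjunctive queries with self-joins, towards a fine-grained complexity analysis. *PODS*, 2023. arXiv:2206.04988.

[DKV02] V. Dalmau, P. G. Kolaitis, M. Y. Vardi. Constraint satisfaction, bounded treewidth, and finite-variable logics. *CP*, 2002.

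[ER60] P. Erdős, R. Rado. Intersection theorems for systems of sets. *J. London Math. Soc.* 35, 1960.

[FKP05] R. Fagin, P. G. Kolaitis, L. Popa. Data exchange: Getting to the core. *ACM Trans. Database Syst.* 30(1), 2005.

[GK72] Y. Gurevich, I. Koryakov. Remarks on Berger's paper on the domino problem. *Siberian Math. J.* 13, 1972.

[Gro07] M. Grohe. The complexity of homomorphism and constraint satisfaction problems seen from the other side. *J. ACM* 54(1), 2007.

[Kum25] S. Kumabe. Max-distance sparsification for diversification and clustering. *ESA*, 2025. arXiv:2411.02845.

[Mar13] D. Marx. Tractable hypergraph properties for constraint satisfaction and conjunctive queries. *J. ACM* 60(6), 2013.

[MPS25] T. C. Merkl, R. Pichler, S. Skritek. Diversity of answers to conjunctive queries. *Log. Methods Comput. Sci.* 21(1), 2025. arXiv:2301.08848.

[Yan81] M. Yannakakis. Algorithms for acyclic database schemes. *VLDB*, 1981.
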